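# Can the penalty of the MMSE estimator be a sum of low-dimensional terms?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian denoising, the minimum mean square error (MMSE) estimator of any prior solves a penalized least squares problem. Penalties used in practice are sums of low-dimensional terms, acting on neighbouring samples or on filter responses. This paper asks when the MMSE penalty has such a structure, and gives two characterizations. First, the penalty decouples two groups of coordinates across a single coordinate exactly when the prior is Markov there and one of the two posterior transition kernels is *affine*. This settles the question for chains and trees. Second, a real-valued sum of potentials applied to any finite number of filter responses can give the MMSE estimator only if the posterior has independent coordinates in some basis. Consequently, with non-orthogonal filters, no choice of non-polynomial potentials bounded below gives a Bayes estimator, or even an admissible one.

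## I. Introduction

Let $Y=X+B$, where $X\in\mathbb R^n$ has prior $P_X$ and $B\sim\mathcal N(0,\mathbf I)$ is independent of $X$. Two standard estimators of $X$ are the posterior mean $\psi_{\mathsf{MMSE}}(y)=\mathbb E(X|Y=y)$ and the penalized least squares estimator

$$\mathrm{prox}_\phi(y):=\arg\min_x\ \tfrac12\|y-x\|^2+\phi(x).\tag{I.1}$$

### A. The implicit prior

Gribonval [8] proved that $\psi_{\mathsf{MMSE}}=\mathrm{prox}_{\phi_{\mathsf{MMSE}}}$ for a suitable penalty. Every prior thus has a companion, the *implicit prior* $\tilde p_X\propto\exp(-\phi_{\mathsf{MMSE}})$, whose Maximum A Posteriori estimator is optimal for $P_X$. He also asked for examples where this penalty is simple although the posterior integral is intractable.

### B. Structured penalties

In high dimension, a simple penalty usually has one of two forms. The first is a Markov random field energy on a graph,

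$$\phi(x)=\sum_{\text{edges }\{i,j\}}\rho_{ij}(x_i,x_j).\tag{I.2}$$

The second is a *ridge sum*, with nonzero filters $w_k$ and potentials $\rho_k$,

$$\phi(x)=\sum_{k=1}^M\rho_k(\langle w_k,x\rangle).\tag{I.3}$$

Anisotropic total variation, Fields of Experts [17] and learned ridge regularizers [7] have this form, usually with $M>n$. When the potentials can be chosen freely, the smoothness of $\phi_{\mathsf{MMSE}}$ no longer rules out optimality. Nguyen, Bostan and Unser [14] learn potentials on finite differences and report essentially the MMSE performance for Lévy processes.

### C. Which priors have a structured MMSE penalty?

We answer this question for (I.2) on trees, and for (I.3) with arbitrary filters and arbitrary continuous real-valued potentials.

The closest earlier result is that of Gribonval and Machart [9], who characterized when the MMSE penalty is convex or additively separable. Here the terms overlap. Later work treats other noise models [10] and the use of one penalty at two noise levels [12], whereas our obstructions hold at a single noise level.

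Sufficient conditions for (I.2) are known in other language. Besides Gaussian fields, they include binary chains and trees, whose free energy is local [15] and whose inverse covariance is sparse [13]. The mechanism is a *cut* of an exponential family [1], [2]. Our contribution is the converse: in both settings, cuts are the only mechanism.

## II. Main results

A *prior* will be a positive measure $P_X$, not carried by an affine hyperplane, whose evidence $p_Y=p_B\star P_X$ is bounded. Every probability measure has bounded evidence. Let $\mu$ be the posterior at $y=0$, so that $d\mu\propto e^{-\|x\|^2/2}dP_X$, and set

$$L(y):=\int e^{\langle x,y\rangle}d\mu(x),\qquad F:=\log L.$$

The posterior at $y$ is $e^{\langle x,y\rangle-F(y)}d\mu(x)$. The estimator $\psi_{\mathsf{MMSE}}=\nabla F$ is a real analytic diffeomorphism from $\mathbb R^n$ onto the interior $\Omega$ of the convex hull of the support [1, Ch. 9]. With $F^*$ the convex conjugate, the penalty of [8] is, up to a constant,

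$$\phi_{\mathsf{MMSE}}(x)=F^*(x)-\tfrac12\|x\|^2,\qquad x\in\Omega.\tag{II.1}$$

Split the coordinates as $x=(x_-,x_0,x_+)$, where $x_0$ is a single coordinate.

**Definition II.1.** The block $X_-$ is *affine in* $X_0$ if there are functions $\alpha,\beta$ such that, for every $\lambda$,

$$\mathbb E_\mu\big(e^{\langle\lambda,X_-\rangle}\,\big|\,X_0\big)=e^{\alpha(\lambda)+X_0\beta(\lambda)}\quad\text{almost surely.}$$

Such kernels are also called compound autoregressive [4].

**Theorem II.2.** *For any prior, the following are equivalent.*

(a) *The mixed derivatives of $\phi_{\mathsf{MMSE}}$ in $x_-$ and $x_+$ vanish on $\Omega$.*

(b) *Under $\mu$, the blocks $X_-$ and $X_+$ are independent given $X_0$, and at least one of them is affine in $X_0$.*

*If these hold and $X_0$ is unbounded above and below, then under $\mu$ the affine block equals $bX_0+Z$, with $b$ a constant vector and $Z$ independent of the remaining coordinates.*

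*Remark II.1.* When $P_X$ is a probability, (a) says that the implicit prior is Markov across $x_0$. The first half of (b) says the same of $P_X$, since $e^{-\|x\|^2/2}$ is a product. So the Markov property passes from the implicit prior to the true one, but in general not back. Condition (a) also says that $\mathrm{Cov}(X|Y=y)^{-1}$ has a zero block for every $y$.

The *branches* of a tree at a vertex are the components left when that vertex is removed.

**Corollary II.3.** *Let the coordinates be the vertices of a tree. Then $\partial_i\partial_j\phi_{\mathsf{MMSE}}=0$ for all distinct non-adjacent $i,j$ if and only if, at every vertex $v$, the branches are independent given $X_v$ under $\mu$, and all but at most one are affine in $X_v$.*

We now turn to ridge sums.

**Theorem II.4.** *For any prior, the following are equivalent.*

(a) *There is a ridge sum (I.3), with continuous $\rho_k:\mathbb R\to\mathbb R$, such that $\psi_{\mathsf{MMSE}}(y)\in\mathrm{prox}_\phi(y)$ for almost every $y$.*

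(b) *$\Omega=\mathbb R^n$, and there is a basis $v_1,\dots,v_n$ such that the variables $\langle v_i,X\rangle$ are independent under $\mu$, hence under every posterior.*

*In that case, with $\kappa_i(s):=F(sv_i)$, every such penalty equals, up to a constant,*

$$\phi(x)=\sum_{i=1}^n\kappa_i^*(\langle v_i,x\rangle)-\tfrac12\|x\|^2.\tag{II.2}$$

An estimator $\hat x$ is *inadmissible* if another estimator has a risk no larger than $\mathbb E\|\hat x(x+B)-x\|^2$ for every $x$, and smaller for some $x$.

**Corollary II.5.** *Let the filters in (I.3) be pairwise non-parallel, and let the potentials be continuous, bounded below and non-polynomial. Suppose that two of the filters are not orthogonal. Then no measurable selection of $\mathrm{prox}_\phi$ is the posterior mean of a proper or improper prior, and every such selection is inadmissible.*

Optimizing the potentials cannot close the gap in the limit either.

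**Corollary II.6.** *Let $P_X$ be a probability with $\Omega=\mathbb R^n$. Consider the real-valued penalties for which $\phi+\frac12\|\cdot\|^2$ is convex, and which have one of the following forms:*

1. *$\phi_-(x_-,x_0)+\phi_+(x_0,x_+)$, when $P_X$ fails Theorem II.2(b);*
2. *(I.3) with fixed filters and continuous potentials, when $P_X$ fails Theorem II.4(b).*

*There is $\varepsilon>0$ such that all the resulting estimators have mean square error at least $\varepsilon$ above the minimum.*

The proofs are in the Appendix.

## III. Worked examples

*Affine chains.* Let $\mu$ be a Markov chain in which each $X_{i+1}$ is affine in $X_i$. Let $\kappa$ be the log-Laplace transform of $X_1$. Eliminating $X_n,X_{n-1},\dots$ in turn gives

$$F^*(x)=\kappa^*(x_1)+\sum_{i<n}\sup_\lambda\big\{\lambda x_{i+1}-\alpha_i(\lambda)-x_i\beta_i(\lambda)\big\}.\tag{III.1}$$

If $X_i$ takes two values, every kernel is affine in $X_i$. This accounts for the known locality of binary chains.

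*Three levels.* Let $\mu$ be a Markov chain charging all of $\{0,1,2\}^3$, and put $G_j(z):=\mathbb E_\mu(z^{X_3}|X_2=j)$. Then $X_3$ is affine in $X_2$ exactly when $G_1^2=G_0G_2$. By unique factorization, either the $G_j$ coincide, or $G_j=a^{2-j}b^j$ for two Bernoulli generating polynomials $a,b$. These are two surfaces in a six-dimensional family of kernels, and the same holds for $X_1$. The MMSE penalty of a generic three-level Markov prior therefore couples $x_1$ with $x_3$.

*Random walks.* Let the increments $z_1=x_1$ and $z_j=x_j-x_{j-1}$ be independent under $P_X$, with density $e^{-V}$, where $V\in C^2(\mathbb R)$ is not quadratic. Then $\mu\propto e^{-E}$ with $E=\frac12\|x\|^2+\sum_jV(z_j)$.

Suppose that $\phi_{\mathsf{MMSE}}$ decouples the two sides of some $x_i$, $1<i<n$. By Theorem II.2, there is a vector $c$ with $c_i=1$ such that $\partial_j\partial_cE=0$ for $j=i-1$ or $j=i+1$. Explicitly,

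$$c_j+(c_j-c_{j-1})V''(z_j)+(c_j-c_{j+1})V''(z_{j+1})=0,$$

where $c_0:=0$ and the last term is absent if $j=n$. Both coefficients of $V''$ must vanish, which gives $c_j=1$ and then $c_j=0$. So no nearest-neighbour penalty is exactly optimal, even with a different bivariate potential on each edge.

*Thinning.* Under $\mu$, let $X_1$ have any law with support $\{0,\dots,q\}$, and let $X_{i+1}$ be binomial with parameters $(X_i,\theta)$, where $0<\theta<1$. The $i$-th term of (III.1) is

$$x_{i+1}\log\frac{x_{i+1}}{\theta}+(x_i-x_{i+1})\log\frac{x_i-x_{i+1}}{1-\theta}-x_i\log x_i.$$

Here $\phi_{\mathsf{MMSE}}$ is a ridge sum with $2n-1$ filters on the simplex $q>x_1>\dots>x_n>0$. For $n\ge2$ a simplex is not a product of intervals in any basis. Hence Theorem II.4 needs the potentials to be finite everywhere.

## IV. Discussion

Both theorems rest on the fact that $L$ is an entire function, so that $\psi_{\mathsf{MMSE}}=\nabla L/L$ has simple poles with integer residues. A structured penalty supplies a second meromorphic function that is functionally dependent on one component of $\psi_{\mathsf{MMSE}}$. Lemma A.2 shows that either there is a cut or this dependence is algebraic. In the algebraic case the penalty can be continued analytically, and every branch must still solve the same denoising problem. This again forces a cut.

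For real-valued ridge sums, Theorem II.4 answers the question of [8] negatively: if the penalty is simple in this sense, the posterior integral is already a product of $n$ one-dimensional integrals. The basis need not be orthogonal. Orthogonality appears in Corollary II.5 because polynomial potentials, such as the last term of (II.2), are excluded there.

## V. Conclusion and perspectives

We characterized the priors whose MMSE penalty is local on a tree, and those whose MMSE penalty is a real-valued ridge sum. In general the implicit prior does not inherit the conditional independence structure of the true one.

Two questions remain open. Theorem II.2 requires a separator consisting of one coordinate, so multivariate potentials on a grid, such as isotropic total variation, are not covered. Also, the gap in Corollary II.6 is not explicit, and the experiments of [14] suggest that it can be very small.

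## Appendix

### A. Preliminaries

Let $\mathcal F_n$ be the set of log-Laplace transforms $F=\log L$ of finite positive measures on $\mathbb R^n$, not carried by a hyperplane, such that $F(y)\le C(1+\|y\|^2)$. It contains the function $F$ of every prior. These classes are stable under invertible linear changes of variables and under restriction to real affine subspaces.

For $F\in\mathcal F_n$, the function $L$ is entire and $|L(y)|\le L(\mathrm{Re}\,y)$. The partial derivatives of $F$ of positive order are meromorphic on $\mathbb C^n$. Let $\mathcal K$ be the field they generate over $\mathbb C$. We write $\psi=\nabla L/L$ and $f=F^*$, and extend $\langle\cdot,\cdot\rangle$ bilinearly.

Write $y=(\lambda,s,\nu)$ with $s$ scalar, and put $t:=F_s$. Subscripts $\lambda,s,\nu,t$ denote derivatives. The partial Legendre transform

$$K(\lambda,t,\nu):=\min_s\{F(\lambda,s,\nu)-st\}$$

is defined for all real $\lambda,\nu$ and all $t$ in the corresponding projection of $\Omega$. It is real analytic, and convex in $(\lambda,\nu)$. At corresponding points,

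$$s=-K_t,\qquad F=K-tK_t,\qquad\nabla_{\lambda,\nu}F=\nabla_{\lambda,\nu}K.\tag{A.1}$$

Differentiating the last identity in $s$ gives $\nabla_\nu t=t_s\nabla_\nu K_t$, hence

$$\partial_s(\nabla_\nu t/t_s)=t_s\,\nabla_\nu K_{tt}.\tag{A.2}$$

By (A.1), $\nabla_\nu K_{tt}\equiv0$ exactly when $\nabla_\nu F$ is an affine function of $t$ along each real line parallel to the $s$-axis.

We use Nevanlinna's characteristic $T(r,\cdot)=m(r,\cdot)+N(r,\cdot)$. All estimates hold as $r\to\infty$ outside a set of finite length. Let $u$ be a nonconstant entire function of one or several variables. We need two classical facts [11], [19].

- By the lemma on the logarithmic derivative, each partial derivative of $u$ has characteristic $O(T(r,u))$.
- By the second main theorem, $\sum_{i=1}^qN(r,1/(u-a_i))\ge(q-2)T(r,u)$ for distinct $a_1,\dots,a_q$.

With the first main theorem, the second fact gives the following.

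**(N)** *Let $W$ be meromorphic with $T(r,W)=O(T(r,u))$. If, for infinitely many $a$, $W$ vanishes on the zero divisor of $u-a$, counted with multiplicity, then $W\equiv0$.*

### B. A dichotomy

**Lemma A.1.** *Let $h\in\mathcal K$. On almost every complex line parallel to the $s$-axis, $T(r,h)=O(N(r,t)+\log r)$.*

*Proof:* It suffices to treat a partial derivative $h$ of $F$, of order $j\ge1$. By Sard's theorem, almost every such line meets $\{L=0\}$ only transversally and at smooth points. There $t$ has a simple pole and $h$ has a pole of order at most $j$. Thus $N(r,h)\le jN(r,t)$, and it remains to bound $m(r,h)$.

Put $\Lambda(y):=C(1+\|y\|^2)-\log|L(y)|$. For $C$ large, we have $\Lambda\ge1$ and $|L(y+zv)|\le e^{\Lambda(y)}|L(y)|$ whenever $L(y)\ne0$, $\|v\|=1$ and $|z|\le4$. By Jensen's formula, $z\mapsto L(y+zv)$ has $O(\Lambda(y))$ zeros $z_i$ in $|z|\le2$. Dividing them out and applying the Borel–Carathéodory inequality gives

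$$|\partial_v^jF(y+zv)|\le C_j\Big(\Lambda(y)+\sum_i|z-z_i|^{-j}\Big),\qquad|z|\le1.$$

The integral of $|\partial_v^jF(y+zv)|^{1/j}$ over $|z|\le1$ is therefore $O(\Lambda(y))$.

The mean of $\log|L|$ over a ball centred at $0$ is at least $\log L(0)$, so $\int_{\|y\|\le R}\Lambda=O(R^{2n+2})$. Since $h$ is a linear combination of derivatives $\partial_v^jF$, integration in $y$ gives $\int_{\|y\|\le R}|h|^{1/j}=O(R^{2n+2})$.

By Fubini's theorem, $|h|^{1/j}(1+|s|)^{-2n-3}$ is integrable on almost every line. On such a line the circular means of $|h|^{1/j}$ are $O(r^{2n+3})$ outside a set of finite length. Concavity of the logarithm gives $m(r,h)=O(\log r)$. ∎

**Lemma A.2.** *Let $\lambda$ be scalar or absent. Let $h\in\mathcal K$ be a holomorphic function of $(\lambda,t)$ on some open set. If $\nabla_\nu K_{tt}\not\equiv0$, then $R(\lambda,t,h)\equiv0$ for a nonzero polynomial $R$ in $(t,h)$ whose coefficients are entire functions of $\lambda$.*

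*Proof:* Restrict all functions to a complex slice $\lambda=\text{const}$. On almost every slice, $dt\wedge dh=0$, the left side of (A.2) is not identically zero, and Lemma A.1 holds for $t$ and $h$ on some line where $t$ is nonconstant. Suppose that $t$ and $h$ are algebraically independent on such a slice.

*Step 1: $t=\tau\circ u$ and $h=\eta\circ u$, with $u$ entire and $\tau,\eta$ meromorphic on $\mathbb C$.* This is a case of Stein's factorization [18], and we recall the argument. Remove the indeterminacy sets of $t$ and $h$. They have codimension at least two, so a simply connected domain remains.

Through any of its points, take a small disc on which $t$ is nonconstant. The image of the disc under $(t,h)$ is an irreducible germ of curve $\{\Theta=0\}$ in $\mathbb P^1\times\mathbb P^1$. Near a generic point of the disc, $h$ is a function of $t$. So $\Theta(t,h)$ vanishes near that point, hence near the original point.

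Thus $(t,h)$ factors locally through the normalization of the germ. It therefore factors globally through the Riemann surface of all such germs, and lifts to the universal cover of that surface. This cover is not the sphere, by algebraic independence. So the lift $u$ extends to an entire function by Hartogs' theorem, and Liouville's theorem excludes the disc. The cover is $\mathbb C$.

*Step 2: $\tau$ has infinitely many poles.* Otherwise $N(r,t)=O(T(r,u))$ on the chosen line. By Lemma A.1, both $\tau\circ u$ and $\eta\circ u$ then have characteristic $O(T(r,u))$ there. A transcendental meromorphic function takes some value infinitely often, so (N) forces $\tau$ and $\eta$ to be rational. This contradicts algebraic independence.

*Step 3: residues.* Let $a$ be a pole of $\tau$, and let $\Gamma$ be an irreducible component of $\{u=a\}$. The function $t=L_s/L$ has only simple poles. Hence $a$ is a simple pole, and $u-a$ vanishes simply on $\Gamma$. If $\ell$ is the multiplicity of $L$ along $\Gamma$, comparison of polar parts gives

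$$\ell\,u_s=\mathrm{Res}_a\tau\quad\text{on }\Gamma.$$

So $u_s$ is constant on $\Gamma$. The vector field $u_s\partial_{\nu_j}-u_{\nu_j}\partial_s$ is tangent to $\Gamma$, and therefore

$$W_j:=u_su_{s\nu_j}-u_{\nu_j}u_{ss}$$

vanishes on $\Gamma$. By Step 2 and (N), $W_j\equiv0$ for every $j$. But $W_j=u_s^2\,\partial_s(t_{\nu_j}/t_s)$, which contradicts the choice of slice.

*Step 4: dependence on $\lambda$.* We have shown that $t$ and $h$ are algebraically dependent on almost every slice. This finishes the proof if $\lambda$ is absent. Otherwise, for some $D$, the entire functions $L^{2D}t^ih^j$ with $0\le i,j\le D$ are linearly dependent for a set of $\lambda$ of positive measure. The maximal minors of their matrix of Taylor coefficients in $(s,\nu)$ are entire in $\lambda$, so they vanish identically. Cramer's rule gives $R$. ∎

### C. Proof of Theorem II.2 and Corollary II.3

Let $(\lambda,s,\nu)$ be dual to $(x_-,x_0,x_+)$. For fixed $t$, the functions $K(\cdot,t,\cdot)$ and $f(\cdot,t,\cdot)$ are Legendre transforms of each other, so their Hessians are inverse matrices. Hence (a) is equivalent to

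$$K=K^-(\lambda,t)+K^+(t,\nu),\tag{A.3}$$

with $K^\pm$ real analytic. The slices $x_0=t$ of $\Omega$ are then products, which justifies Remark II.1.

By uniqueness of Laplace transforms in $(s,\nu)$, condition (b) with $X_-$ affine is equivalent to $L(\lambda,s,\nu)=e^{\alpha(\lambda)}L(0,s+\beta(\lambda),\nu)$. In terms of $K$, this reads

$$K(\lambda,t,\nu)=\alpha(\lambda)+t\beta(\lambda)+K(0,t,\nu).\tag{A.4}$$

So (b) implies (a). If $t$ ranges over $\mathbb R$, convexity of (A.4) in $\lambda$ forces $\beta$ to be linear. This gives the last assertion of the theorem.

Conversely, assume (A.3). If $\nabla_\lambda K_{tt}\equiv0$, then (A.4) holds, and symmetrically for $\nu$. Suppose that neither gradient vanishes identically. By analyticity, both are nonzero at some real point $(\lambda^0,t^0,\nu^0)$. Freezing all but one coordinate in each block, we may take $\lambda$ and $\nu$ scalar.

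*Continuation in $\lambda$.* Lemma A.2 applies to $h=F_\lambda=K^-_\lambda(\lambda,t)$. Take $R$ irreducible over the field of meromorphic functions of $\lambda$. It has positive degree in $h$. Let $\delta(\lambda,t)\not\equiv0$ be the product of its leading coefficient and its discriminant with respect to $h$. After moving the base point slightly, $\delta(\lambda^0,t^0)\ne0$, so $\Delta:=\{\lambda:\delta(\lambda,t^0)=0\}$ is discrete.

The germ of $K^-_\lambda$ continues along every path in $(\mathbb C\setminus\Delta)\times\{t^0\}$, with finitely many branches. Integrating in $\lambda$, the germ of $K^-$ continues along the same paths. Keep $\nu$ in a fixed small complex disc about $\nu^0$. By (A.1), the identities

$$L(\lambda,-K_t,\nu)=e^{K-tK_t},\qquad L_s(\lambda,-K_t,\nu)=t\,L(\lambda,-K_t,\nu)$$

hold near the base point, hence on every branch. The first shows that $L\ne0$ at these points. Dividing the second by $L$ and differentiating in $t$ gives $-F_{ss}K_{tt}=1$. So $K_{tt}$ never vanishes.

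Consequently every branch of $g(\lambda):=K^-_{tt}(\lambda,t^0)$ omits all the values $-K^+_{tt}(t^0,\nu)$. These values cover a disc, with centre $c$ and radius $\epsilon$ say.

*A Liouville argument.* The derivative $g'$ is single valued on a connected finite covering $S$ of $\mathbb C\setminus\Delta$. On $S$, the function $g$ is defined modulo its group of periods $\Pi\subset\mathbb C$. Thus

$$\omega:=-\log\mathrm{dist}(g,c+\Pi)\le-\log\epsilon$$

is well defined and continuous on $S$. It is subharmonic, being locally a supremum of harmonic functions.

The maximum of $\omega$ over the sheets is subharmonic and bounded above on $\mathbb C\setminus\Delta$. It extends across $\Delta$ and is therefore constant. So $\omega$ attains its supremum, and is constant by the maximum principle. But $g$ is nonconstant, hence open, and the distance to a set cannot be a positive constant on an open set. This contradiction proves the theorem. ∎

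For the corollary, assume first that the mixed derivatives vanish. Apply the theorem at $v$, with one branch as $X_-$ and all the others as $X_+$. This gives the conditional independence, and shows that if one branch is not affine then all the others are. Conversely, two non-adjacent vertices lie in different branches at some $v$. One of these two branches is affine, and we take it as $X_-$. ∎

### D. Proof of Theorem II.4

If (b) holds, then (II.1) becomes (II.2), which is a real-valued ridge sum.

Assume (a), and put $f_\phi:=\phi+\frac12\|\cdot\|^2$. Almost everywhere, $f_\phi^*$ is finite and $\nabla F(y)\in\partial f_\phi^*(y)$. So $f_\phi^*=F$ after adjusting a constant. Then $F^*\le f_\phi$ is finite everywhere, so the support lies in no half-space and $\Omega=\mathbb R^n$. Optimality of $\nabla F(y)$ and continuity now give $f_\phi=F^*$.

It therefore suffices to prove the following claim.

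> *If $F\in\mathcal F_n$ and $f=F^*$ is a ridge sum with continuous real-valued potentials, then $F$ is a sum of functions of one coordinate each in some basis.*

We use induction on $n$, the case $n=1$ being trivial. Write $f=\sum_{k=1}^M\rho_k(\langle w_k,x\rangle)$ with pairwise non-parallel filters, and put $d:=M+2$. As in [5], let $D_k$ be a product of $d$ derivatives along vectors $v$ with $\langle w_k,v\rangle=1$, including one orthogonal to each $w_j$, $j\ne k$. In the sense of distributions,

$$D_kf=\rho_k^{(d)}(\langle w_k,x\rangle).\tag{A.5}$$

So $\rho_k$ is real analytic. Since $\nabla^2f\circ\psi=(\nabla^2F)^{-1}$, the chain rule also shows that $\rho_k^{(d)}(\partial_{w_k}F)\in\mathcal K$.

Choose linear coordinates $(s,\nu)$ with $\partial_s=\partial_{w_k}$, and say that $w_k$ *splits* if $\nabla_\nu K_{tt}\equiv0$. In that case $K=\alpha(\nu)+t\beta(\nu)+K(t,0)$. Convexity in $\nu$ for all real $t$ gives $\beta(\nu)=\langle b,\nu\rangle$. With $\kappa(s):=F(s,0)$, we get

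$$F=\kappa(s+\langle b,\nu\rangle)+\alpha(\nu),\qquad f(t,z)=\kappa^*(t)+\alpha^*(z-tb).$$

Up to constants, $\alpha$ is a restriction of $F$ and $\alpha^*$ is a restriction of $f$. The induction hypothesis applies to $\alpha$ and proves the claim.

Assume from now on that no filter splits. By Lemma A.2, every $\rho_k^{(d)}$ is algebraic. We show that $f$ is quadratic, which again proves the claim.

*Step 1: branches can be chosen independently.* Each $\rho_k$ continues along all paths that avoid a finite set $\Sigma_k\subset\mathbb C$. Put

$$U:=\{x\in\mathbb C^n:\langle w_k,x\rangle\notin\Sigma_k\text{ for all }k\}.$$

Consider a loop in $U$ that approaches a generic point of a hyperplane $\langle w_k,x\rangle=a$ with $a\in\Sigma_k$, circles the hyperplane, and returns by the same path. Its image in $\mathbb C\setminus\Sigma_j$ is contractible for $j\ne k$. The images of such loops in $\mathbb C\setminus\Sigma_k$ generate the fundamental group, because any path there can be lifted and then perturbed off the other hyperplanes.

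Hence any choice of branches of the $\rho_k$ gives an analytic continuation $\tilde f$ of $f$. Continuing the real identities, we obtain on $U$

$$L(\nabla\tilde f(x))=e^{\langle x,\nabla\tilde f(x)\rangle-\tilde f(x)}\ne0,\qquad\psi(\nabla\tilde f(x))=x.\tag{A.6}$$

Fix $k$ and a real $y^0$ with $\psi(y^0)\in U$. Put

$$w:=w_k,\quad g:=\rho_k',\quad x(s):=\psi(y^0+sw),\quad t(s):=\langle w,x(s)\rangle.$$

The set $\mathcal D:=\{s:L(y^0+sw)\ne0,\ x(s)\in U\}$ has discrete complement in $\mathbb C$. By continuation from $s=0$, each $s\in\mathcal D$ satisfies $y^0+sw=\nabla\tilde f(x(s))$ for some choice of branches. Let $\gamma$ be the value of $g$ at $t(s)$ in that choice, and let $\gamma'$ be its value on any other branch. Changing only the branch of $\rho_k$ in (A.6) gives

$$s+\gamma'-\gamma\in\mathcal D,\qquad x(s+\gamma'-\gamma)=x(s).\tag{A.7}$$

*Step 2: $g$ is algebraic.* A loop that fixes the germ of $\rho_k^{(d)}$ changes $g$ into $g+q$, with $q$ a polynomial. Its $j$-th power changes $g$ into $g+jq$. We show that $q=0$.

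By (A.7), the maps $\Phi_j(s):=s+jq(t(s))$ preserve $\mathcal D$ and $t$, and $\Phi_{-1}\circ\Phi_1$ is the identity. So $\Phi_1$ is an injective meromorphic function, hence a Möbius map. If $q$ is nonconstant, it follows that $t$ is rational. This is impossible, since for generic $s$ the infinitely many points $\Phi_j(s)$ lie in one fibre of $t$.

Suppose that $q$ is a nonzero constant. Then $t$ has period $q$, so $L(y^0+(s+q)w)$ is a constant multiple of $L(y^0+sw)$. By uniqueness of Laplace transforms, $e^{qZ}$ is almost surely constant, where $Z:=\langle w,X\rangle$. Thus $Z$ takes its values in a translate of $\epsilon\mathbb Z$ for some $\epsilon>0$.

Each $\rho_j$ is analytic on $\mathbb R$. Near $\pm\infty$ it is a convergent Puiseux series plus a polynomial times $\log|t|$. So $f$, and with it $F$ and $t'$, are definable in the structure $\mathbb R_{\mathrm{an,exp}}$. This structure is o-minimal [6], so its definable functions of one variable are eventually monotone. Hence $t'(s)$ has a limit $\sigma^2$ as $s\to+\infty$, which is finite because $F$ grows at most quadratically.

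Now $t(s)$ and $t'(s)$ are the mean and variance of $Z$ under the posterior at $y^0+sw$. The mean tends to $+\infty$, so it passes through infinitely many midpoints of the lattice. This gives $\sigma^2\ge\epsilon^2/4$. By Taylor's formula, the Laplace transform of $Z-t(s)$ tends to that of $\mathcal N(0,\sigma^2)$. But its characteristic function has modulus one at $2\pi/\epsilon$, a contradiction.

So $q=0$, and $g$ has finitely many branches. As an iterated primitive of an algebraic function, it has at most power growth at its singularities, and is therefore algebraic.

This holds for every $k$. Hence $\nabla f$ and its inverse $\psi$ are algebraic, and $\psi$, being meromorphic, is rational. It follows that $L=pe^Q$ with real polynomials $p$ and $Q$. The growth bound gives $\deg Q\le2$. Since $F^*$ is finite, $F$ is superlinear, so $A:=\nabla^2Q$ is positive definite. We obtain

$$\psi(y)=Ay+b+\nabla p(y)/p(y).\tag{A.8}$$

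*Step 3: $g$ is rational.* By (A.8), $t(s)=\langle w,Aw\rangle s+O(1)$ at infinity. For large $|\tau|$, the fibre $t^{-1}(\tau)$ lies in $\mathcal D$. It consists of one point $s_\infty$, which tends to infinity with $\tau$, and of points that stay bounded.

Suppose that $g$ is multivalued. For large $|\tau|$, its set $\mathcal G$ of values at $\tau$ has at least two elements. By (A.7), each point of the fibre belongs to a translate of $\mathcal G$ that is contained in the fibre and on which $x$ is constant. The translate through $s_\infty$ shows that the diameter of $\mathcal G$ tends to infinity. So all these translates contain $s_\infty$, and $x$ is constant on the whole fibre.

Therefore $x=\xi\circ t$, where $\xi(\tau)$, the average of $x$ over the fibre, is rational. Every finite value of $t$ is attained at a point where $L\ne0$, so $\xi$ is a polynomial. Convexity and quadratic growth of $F$ give $\|x(s)\|=O(|s|)$ for real $s\to\infty$, so $\xi$ is affine. Since this holds for a dense set of $y^0$, the filter $w$ splits, contrary to our assumption. Thus $g$ is single valued, hence rational.

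*Step 4: $f$ is quadratic.* We may now take $\Sigma_k$ to be the set of poles of $\rho_k'$, and write

$$\nabla f(x)=P(x)+\sum_kr_k(\langle w_k,x\rangle)\,w_k,$$

with $P$ a polynomial map and each $r_k$ rational and zero at infinity. For generic real $v$, (A.8) gives $\psi(Rv)=RAv+O(1)$ as $R\to\infty$. Hence $Rv=P(RAv+O(1))+o(1)$, so $P$ is affine with linear part $A^{-1}$.

Suppose that $r_k\ne0$. Choose $v$ orthogonal to $w_k$ and to no other filter. As $R\to\infty$,

$$\det\nabla^2f(x+Rv)\longrightarrow\det A^{-1}\cdot\big(1+\langle w_k,Aw_k\rangle\,r_k'(\langle w_k,x\rangle)\big),$$

locally uniformly in complex $x$ away from the poles. The last factor is a nonconstant rational function of $\langle w_k,x\rangle$ with value $1$ at infinity, so it has a finite zero. By Hurwitz's theorem on the line $\mathbb Cw_k$, the determinant $\det\nabla^2f$ vanishes somewhere in $U$. This contradicts (A.6), whose derivative shows that $\nabla^2f$ is invertible on $U$. Hence all $r_k$ vanish and $f$ is quadratic. ∎

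### E. Proof of Corollaries II.5 and II.6

*Corollary II.5.* By Brown's theorem [3, Thm. 3.1.1], an admissible estimator equals almost everywhere the posterior mean of a positive measure with finite evidence. It thus suffices to rule out such measures.

The reduction at the start of Appendix D applies to any such measure and gives $F=(\phi+\frac12\|\cdot\|^2)^*$, up to a constant. Since $\phi$ is bounded below, the evidence is bounded. So Theorem II.4 applies and (II.2) holds.

If some $w_k$ were parallel to no $v_i$, differentiating as in (A.5) would make $\rho_k$ a polynomial. So each filter is parallel to some $v_i$, and (II.2) becomes $\frac12\|x\|^2=\sum_iq_i(\langle v_i,x\rangle)$ for suitable $q_i$. Taking Hessians gives $\mathbf I=\sum_ic_iv_iv_i^T$, which forces the basis to be orthogonal. This contradicts the assumption on the filters. ∎

*Corollary II.6.* Suppose that the excess errors $\mathbb E\|\hat x_j(Y)-\nabla F(Y)\|^2$ tend to zero along a sequence of penalties $\phi_j$. Put $f_j:=\phi_j+\frac12\|\cdot\|^2$. Since $p_Y$ is positive and continuous, $\nabla f_j^*\to\nabla F$ in $L^2_{\mathrm{loc}}$.

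After adjusting constants, Poincaré's inequality and convexity give $f_j^*\to F$ locally uniformly. Conjugation preserves epi-convergence of convex functions, and epi-convergence to a finite convex function is locally uniform [16, Thms. 11.34 and 7.17]. Hence $f_j\to f$ locally uniformly.

In case 1, the mixed derivatives of $f$ in $x_-$ and $x_+$ vanish, contrary to Theorem II.2.

In case 2, merge parallel filters and define $d$ and $D_k$ as in (A.5). Each distribution $D_kf_j$ depends only on $\langle w_k,x\rangle$, and $\partial^\alpha f_j=\sum_kw_k^\alpha D_kf_j$ for every multi-index with $|\alpha|=d$. Both properties pass to $f$. Integrating $d$ times shows that $f$ is a ridge sum plus a polynomial. Polynomials are ridge sums, so this contradicts Theorem II.4. ∎
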